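# The price of convexity in test martingale confidence bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a random variable with values in $[0,1]$ and standard deviation $\sigma>0$. Hendriks obtains confidence bounds for $\mathbf E(T)$ from test supermartingales $M_k^\mu$ that are convex in the hypothesized mean $\mu$. We study how precise such bounds can be for iid samples. The family may be tuned to a planned sample size $n\to\infty$, and the precision must be met with probability tending to 1.

For the interval $\{\mu\mid M_n^\mu<1/\alpha\}$, the infimum of the attainable half-widths, in units of $\sigma/\sqrt n$, is a Gaussian expected shortfall instead of a Gaussian quantile. At $\alpha=0.05$ it is 2.34 instead of 1.96. Log-convex families, which include the integrated ones, cannot go below 2.71.

Next we ask the running maximum of the lower bounds to follow a positive, lower semicontinuous boundary on a finite horizon. Convex families can do so at levels arbitrarily close to the Brownian crossing probability if and only if the boundary is nondecreasing. Any level above twice that probability always suffices. Log-convex families incur a loss for every such boundary, and the factor lost is unbounded.

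*Mathematics Subject Classification:* Primary 62G15; Secondary 60G42, 62L12

*Keywords:* Test supermartingale, convex family, confidence lower bound, expected shortfall, boundary crossing, audit sampling.

## 1 Introduction

Our starting point is the paper of Hendriks [He]. To bound the mean of a random variable $T$, it runs a test supermartingale $\{M_k^\mu\}_k$ for each candidate value $\mu$, and discards $\mu$ when $M_k^\mu\ge1/\alpha$. It singles out the families that are convex in $\mu$. Convexity survives averaging, so a family for lower bounds can be combined with one for upper bounds, and the resulting region is still an interval. Closely related constructions are due to Waudby-Smith and Ramdas [W-SR] and Orabona and Jun [OJ].

Suitably tuned products give intervals of asymptotic half-width $\sigma\sqrt{2\log(2/\alpha)/n}$, see [W-SR] and [SR]. The smaller Gaussian half-width has since been reached, with finite sample validity, by the betting method of Martinez-Taboada and Ramdas [MR] and by Gaffke's interval, see Ming et al. [M+]. The lower bounds in [SR] and [M+] concern general valid procedures. They do not tell whether a better convex family could close the gap.

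We show that none can, and we determine how much of the gap can be closed. All results concern iid samples from a fixed nondegenerate distribution on $[0,1]$, a planned sample size $n\to\infty$, and margins that are met with probability tending to 1.

- For bounds and intervals read off from $M_n^\mu$, we find the best constant of convex families exactly (Theorems 2 and 5). It is better than what the convex families exhibited in [He] can give, as these are log-convex.
- For running maxima of lower bounds, we characterize the boundaries along which convex families can approach the Gaussian level (Theorem 7). These are exactly the nondecreasing ones.
- Log-convex families approach that level along no boundary (Theorem 8).

The families we construct are valid at every sample size and require no knowledge of $\sigma$.

Several ingredients are known. Expected shortfall is the best convex substitute for a quantile (Nemirovski and Shapiro [NS], Pinelis [P]). Convex functions of a sum underlie the inequalities of Bentkus [B] and the confidence sequences of [KZ]. In our problem $M_k^\mu$ is an arbitrary function of the sample, and only its dependence on $\mu$ is restricted. Our construction is guided by a limiting Gaussian problem, as is that of [MR]. It measures variance around a centre that does not depend on $\mu$, as in Howard et al. [HRMS]. It is made convex by a tangent at a running maximum, a device modelled on the martingales of Azéma and Yor [AY].

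**Example:** An auditor draws items with probability proportional to book value and records the ratio $T\in[0,1]$ of audited value to book value. A lower bound for $\mathbf E(T)$ is then an upper bound for the misstatement. A method with margin $w\sigma/\sqrt n$ needs about $w^2\sigma^2/\Delta^2$ items for a small margin $\Delta$. The constant $w$ therefore enters the cost of the audit squared.

We write $\varphi$ and $\Phi$ for the density and distribution function of a standard normal variable $Z$, and $\bar\Phi=1-\Phi$. The $N(0,t)$ density is $\varphi_t$, and $W$ is a standard Brownian motion. For $0<\alpha<1$ put
$$z_\alpha=\bar\Phi^{-1}(\alpha),\qquad e_\alpha=\mathbf E(Z\mid Z>z_\alpha)=\varphi(z_\alpha)/\alpha .$$

In Section 2 we define the families and a local model. In Section 3 we prove the lower bounds at time $n$. In Section 4 we construct convex families. In Section 5 we treat running maxima, and in Section 6 we return to the example.

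## 2 Families of test supermartingales

Let $T_1,T_2,\ldots$ be an iid sample of $T$, $0\le T\le1$, with sample means $\bar T_k$. The $\sigma$-algebra $\mathcal F_k$ is generated by $T_1,\ldots,T_k$ and possibly by auxiliary random numbers independent of the sample.

A *family* is a collection of adapted processes $M_k^\mu\ge0$, $0<\mu<1$, continuous in $\mu$ and with $M_0^\mu=1$, such that $\{M_k^\mu\}_k$ is a supermartingale whenever $\mathbf E(T)=\mu$. It is *convex*, resp. *log-convex*, if every realization of $\mu\mapsto M_k^\mu$ is so. It is *decreasing* if these realizations are nonincreasing and the supermartingale property holds whenever $\mathbf E(T)\le\mu$.

As in [He], put $R'_k=\{\mu\mid M_k^\mu<1/\alpha\}$. For a decreasing family put
$$B_k=\sup\{\mu\mid M_k^\mu\ge1/\alpha\},\qquad B_k^*=\max_{j\le k}B_j,$$
where $\sup\emptyset=0$. By Ville's maximal inequality these regions and lower bounds have confidence $1-\alpha$, simultaneously in $k$.

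**Remark 1.** Sums, products and integrals of log-convex functions are log-convex. Hence the families
$$\prod_{i=1}^k(1-c_i+c_iT_i/\mu),\qquad \int_0^1\prod_{i=1}^k(1-c+cT_i/\mu)\,\pi(dc)\tag{1}$$
of [He] are log-convex. Here the $c_i\in[0,1]$ are predictable and do not depend on $\mu$. The same holds for their mirror images under $(T,\mu)\mapsto(1-T,1-\mu)$, and for averages of both kinds.

A *design at level $\alpha$* is a sequence of families, one for each planned sample size $n$, used with threshold $1/\alpha$. It is convex, log-convex or decreasing if all its families are. We suppress $n$ in the notation. Throughout, $P$ is a distribution on $[0,1]$ with mean $\theta$ and variance $\sigma^2>0$. In the lower bounds the design may depend on $P$.

### A local model

For $u\in\mathbb R$ and large $n$, let $P_u$ have density $1+u(T-\theta)/(\sigma\sqrt n)$ with respect to $P$. Its mean is $\mu_u=\theta+u\sigma/\sqrt n$. Given $K$, let $Q$ describe the experiment in which $U$ is drawn uniformly from $[-K,K]$ and the sample is then drawn from $P_U$. Put
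$$Y_k=\frac{k(\bar T_k-\mu_U)}{\sigma\sqrt n}.$$
We use three facts.

**(Q1)** Given $U$, the process $M_k^{\mu_U}$ is a supermartingale. Hence $\Psi_k=\mathbf E_Q(\alpha M_k^{\mu_U}\mid\mathcal F_k)$ is a $Q$-supermartingale with $\Psi_0=\alpha$.

**(Q2)** Given $U=u$, the process $Y_{\lfloor nt\rfloor}$ converges in distribution to $W_t$, uniformly in $|u|\le K$. This is Donsker's theorem for bounded triangular arrays.

**(Q3)** The likelihood ratio of $n$ observations has second moment $(1+u^2/n)^n\le e^{K^2}$ under $P$. Hence events in $\mathcal F_n$ whose $P$-probability tends to 1 also have $Q$-probability tending to 1.

The next lemma is a simple form of the Bernstein–von Mises theorem.

**Lemma 1.** *Let $0<t_0\le1$, $L>0$ and $0<\eta<1$. There is a $K$ such that for all large $n$ the following holds with $Q$-probability at least $1-\eta$. For all $k\in[t_0n,n]$, the conditional density of $Y_k$ given $\mathcal F_k$ is at least $(1-\eta)\varphi_{k/n}$ on $[-L,L]$.*

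**Proof.** Write $t=k/n$ and $X_k=k(\bar T_k-\theta)/(\sigma\sqrt n)$, so that $Y_k=X_k-tU$. By Taylor's formula and the law of large numbers, the log likelihood ratio of $P_u$ to $P$ at time $k$ is
$$uX_k-\tfrac12tu^2+r_k(u),\qquad r:=\sup_{k\le n,\,|u|\le K}|r_k(u)|\to0.\tag{2}$$
The convergence is in probability under $P$, and by (Q3) under $Q$.

By Bayes' formula the conditional density of $Y_k$ is at least $e^{-2r}\varphi_t$ on $[X_k-tK,X_k+tK]$. This interval contains $[-L,L]$ for all $k\in[t_0n,n]$ if $\max_{k\le n}|Y_k|\le\sqrt K$ and $|U|\le K-(\sqrt K+L)/t_0$. By Kolmogorov's inequality, these conditions fail with probability at most $2/K+(\sqrt K+L)/(t_0K)$ for large $n$. Choose $K$ to make this less than $\eta/2$. ∎

## 3 Behavior of the bounds at time $n$

**Theorem 2.** *Fix $P$, a design at level $\alpha$, and $w>0$.*

*(a) Suppose the design is decreasing and*
$$P\{B_n\ge\bar T_n-w\sigma/\sqrt n\}\to1.\tag{3}$$
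*If it is convex, then $w\ge e_\alpha$. If it is log-convex, then $w\ge\sqrt{2\log(1/\alpha)}$.*

*(b) Suppose*
$$P\{\operatorname{length}(R_n')\le2w\sigma/\sqrt n\}\to1.\tag{4}$$
*If the design is convex, then $w\ge e_{\alpha/2}$. If it is log-convex, then $2(2\Phi(v)-1)e^{-v^2/2}\le\alpha$ for all $v\ge w$.*

**Proof.** Let $L>w$. For $|y|\le L$, let $g(y)$ be the value of $\alpha M_n^\mu$ at $\mu=\bar T_n-y\sigma/\sqrt n$. Then $\mathbf E_Q\Psi_n\le\alpha$, while $\Psi_n\ge(1-\eta)\int_{-L}^Lg\varphi$ on the event of Lemma 1. Using (Q3) and letting $\eta\downarrow0$, we get for every constant $c$:
$$P\Big\{\int_{-L}^Lg\varphi\ge c\Big\}\to1\quad\Longrightarrow\quad\alpha\ge c.\tag{5}$$

(a) The function $g$ is nondecreasing, and $g(w)\ge1$ with probability tending to 1. Suppose $w<e_\alpha$. Choose $z<z_\alpha$ with $\mathbf E(Z\mid Z>z)>w$. For large $L$ we have $\mathbf E(Z\mid z<Z<L)\ge w$ and $\Phi(L)-\Phi(z)>\alpha$. If $g$ is convex, Jensen's inequality gives
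$$\int_z^Lg\varphi\ge(\Phi(L)-\Phi(z))\,g(w)\ge\Phi(L)-\Phi(z),\tag{6}$$
contradicting (5).

If $g$ is log-convex and $g(w)\ge1$, then $g(w+s)g(w-s)\ge1$. Also $\varphi(w+s)\varphi(w-s)=e^{-w^2}\varphi(s)^2$. The inequality of arithmetic and geometric means gives
$$\int_{w-r}^{w+r}g\varphi\ge(2\Phi(r)-1)\,e^{-w^2/2},\qquad 0<r\le L-w.\tag{7}$$
Use (5) and let $r,L\to\infty$.

(b) Define
$$g^*(y)=\min_{|x|\le L-|y|}\max\{g(x-y),\,g(x+y)\},\qquad |y|\le L.$$
This function is even. As a partial minimum of a jointly convex function over a convex set it is convex, and in the same way it is log-convex if $g$ is. In particular it is nondecreasing on $[0,L]$.

For each $s$, the set $\{g^*\le s\}$ is the centred interval with the same length as $\{g\le s\}$. Centring an interval does not decrease its normal probability, so
$$\int_{-L}^Lg\varphi\ge2\int_0^Lg^*\varphi.$$
Since $R_n'$ is open, the event in (4) implies $g^*(w)\ge1$.

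If $w<e_{\alpha/2}$, apply (6) to $g^*$ with $z>0$ slightly below $z_{\alpha/2}$. This again contradicts (5). In the log-convex case apply (7) to $g^*$, with $v$ in place of both $w$ and $r$. ∎

## 4 Construction of convex families

Let $0<\varepsilon<\frac12$ and let $a:[0,1+\varepsilon]\to(0,\infty]$ be nondecreasing. Let $H(t,y)$ be smooth on
$$D=\{(t,y)\mid 0\le t\le1+\varepsilon,\ y\le a(t)+\varepsilon\},$$
and suppose that on $D$, for some constant $C$,
$$H_t+\tfrac12H_{yy}=0,\quad H_{yy}\ge0,\quad \min(H,H_y)\ge e^y/C,\quad |\partial_y^jH|\le Ce^y\ \ (1\le j\le5).\tag{8}$$

The first $m=\lfloor\sqrt n\rfloor$ observations form a pilot sample, with sample variance $s^2$. During the pilot $M_k^\mu=1$. Put
$$\lambda=\big(n(s^2+n^{-1/16})\big)^{-1/2},\qquad V_k(\mu)=\lambda\sum_{i=m+1}^k(T_i-\mu).$$
Always $\lambda\le n^{-15/32}$, so $n\lambda^3\to0$ uniformly in the sample.

We define a clock $\tau_k$ and a knot $\nu_k$ by $\tau_m=0$, $\nu_m=(\bar T_m-n^{-1/8})^+$ and
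$$\tau_k=\tau_{k-1}+\lambda^2(T_k-\nu_{k-1})^2,\qquad \nu_k=\min\{\nu\ge\nu_{k-1}\mid V_k(\nu)\le a(\tau_k)\}.$$
Neither depends on $\mu$, and $0\le\nu_k<1$. Let
$$G_k(\mu)=H(\tau_k,V_k(\mu))\quad\text{for }\mu\ge\nu_k,$$
and continue $G_k$ to the left of $\nu_k$ by its tangent at $\nu_k$. Finally put
$$M_k^\mu=(1+C_2\lambda^3)^{-(k-m)}\,G_k(\mu)/H(0,0),\tag{9}$$
with a constant $C_2$ chosen below. As soon as $\tau_k>1$, all of $\tau_k$, $\nu_k$ and $M_k^\mu$ are kept constant.

**Lemma 3.** *There are $C_2$ and $n_0$, depending only on $C$ and $\varepsilon$, such that (9) is a convex decreasing family for all $n\ge n_0$.*

**Proof.** Since $V_k$ is affine and nonincreasing, $G_k$ is convex and nonincreasing. It remains to prove the supermartingale property.

Take $n_0$ so that $\lambda\le\min(\varepsilon,C^{-2})$. Let $t\le1$, $y\le a(t)$ and $|x|,|x'|\le\lambda$. Since $a$ is nondecreasing, $D$ contains $[t,t+\lambda^2]\times[y-\lambda,y+\lambda]$. For $J=H$ and for $J=H_y$, Taylor's formula and (8) give
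$$J(t+x'^2,y+x)\le J+xJ_y+\tfrac12(x^2-x'^2)J_{yy}+C_1\lambda^3e^y.\tag{10}$$
The right side is evaluated at $(t,y)$, and $C_1$ depends only on $C$. Put $C_2=2CC_1$.

Consider a step with $\tau_{k-1}\le1$. Let $\tilde G_k$ be defined like $G_k$, but with the old knot $\nu_{k-1}$. It is well defined and convex, because $V_k(\nu_{k-1})\le a(\tau_k)+\varepsilon$. The function $G_k$ arises from $\tilde G_k$ by replacing the part to the left of $\nu_k$ by a tangent. Hence $G_k\le\tilde G_k$.

Put $x=\lambda(T_k-\mu)$ and $d=\lambda|\mu-\nu_{k-1}|$. Below, $H$ and its derivatives are evaluated at $t=\tau_{k-1}$ and $y=V_{k-1}(\max(\mu,\nu_{k-1}))$.

If $\mu\ge\nu_{k-1}$, the clock advances by $(x+d)^2$. By (10) and $H_{yy}\ge0$,
$$\tilde G_k(\mu)\le(1+C_2\lambda^3)G_{k-1}(\mu)+(H_y-dH_{yy})\,x.$$

If $\mu<\nu_{k-1}$, then $G_{k-1}(\mu)=H+\delta H_y$ with $\delta=(k-1-m)d$. In this step $y$ changes by $x-d$, the clock by $(x-d)^2$, and $\delta$ by $d$. So
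$$\begin{aligned}\tilde G_k(\mu)&\le H+(x-d)H_y+(\delta+d)\big(H_y+(x-d)H_{yy}\big)+C_1\lambda^3e^y(1+\delta+d)\\ &\le(1+C_2\lambda^3)G_{k-1}(\mu)+\big(H_y+(\delta+d)H_{yy}\big)\,x.\end{aligned}$$

In both cases the coefficient of $x$ is nonnegative and $\mathcal F_{k-1}$-measurable. If $\mathbf E(T)\le\mu$, then $\mathbf E(x\mid\mathcal F_{k-1})\le0$, and the claim follows. ∎

For $n<n_0$ we take $M_k^\mu\equiv1$.

**Lemma 4.** *Fix $P$, $0<t\le1$ and $y\in\mathbb R$. Put $k=\lfloor nt\rfloor$ and $\hat\mu=\bar T_k-y\sigma\sqrt n/k$. Then $\tau_k\to t$ and $V_k(\hat\mu)\to y$ in probability. With probability tending to 1, we have $\tau_k\le t$ and $\hat\mu>\nu_m$.*

**Proof.** Put $\zeta=n^{-1/8}$. Both $\bar T_m-\theta$ and $s^2-\sigma^2$ are $O_P(n^{-1/4})$, and $\hat\mu-\theta=O_P(n^{-1/2})$. This gives $\lambda\sigma\sqrt n\to1$ and the two claims about $\hat\mu$.

By Hoeffding's lemma [Ho], $\exp\big(8\zeta\sum_{m<i\le j}(T_i-\theta-\zeta)\big)$ is a supermartingale in $j$. Given the pilot, the probability that $V_j(\theta+\zeta)>a(0)$ for some $j$ is therefore at most $\exp(-8\zeta a(0)/\lambda)$, which tends to 0. Hence, with probability tending to 1, we have $|\nu_j-\theta|\le2\zeta$ for all $j$. It follows that
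$$\lambda^2\sum_{i=m+1}^k(T_i-\nu_{i-1})^2=\frac{k-m}n\cdot\frac{\sigma^2+O_P(\zeta)}{\sigma^2+\sqrt\zeta+O_P(\zeta)}.$$
This tends to $t$, and with probability tending to 1 it is at most $t$. In that case the clock has not been stopped, and the sum equals $\tau_k$. ∎

### Sharpness of Theorem 2

**Theorem 5.** *For every $w>e_\alpha$ there is a convex decreasing design at level $\alpha$ that satisfies (3) for all $P$. For every $w>e_{\alpha/2}$ there is a convex design at level $\alpha$ that satisfies (4) for all $P$. The same holds for log-convex designs if $w>\sqrt{2\log(1/\alpha)}$, resp. $w>\sqrt{2\log(2/\alpha)}$.*

**Proof.** Take $a\equiv\infty$ and
$$H(t,y)=\mathbf E\big(y+\sqrt{1+2\varepsilon-t}\,Z-z_\alpha\big)^++\varepsilon e^{y-t/2}.$$
This satisfies (8), and the knot never moves. By Lemma 4, the value of $M_n^\mu$ at $\mu=\bar T_n-w\sigma/\sqrt n$ tends in probability to $H(1,w)/H(0,0)$. We have $H(1,w)\ge w-z_\alpha$, and $H(0,0)\to\alpha(e_\alpha-z_\alpha)$ as $\varepsilon\downarrow0$. So the ratio exceeds $1/\alpha$ for small $\varepsilon$.

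The log-convex constant is the familiar one (cf. [W-SR]). Put $\kappa=\sqrt{2\log(1/\alpha)}$. In (1) take $c_i=0$ during the pilot and $c_i=\min(1,\kappa\lambda\bar T_m)$ afterwards. At the same $\mu$, Taylor's formula gives $\log M_n^\mu\to\kappa w-\kappa^2/2$ in probability. This exceeds $\log(1/\alpha)$ if $w>\kappa$.

For intervals, average a decreasing design at level $\alpha/2$ with its mirror image. ∎

## 5 Running maxima of confidence lower bounds

The running maximum $B_k^*$ is not covered by Theorem 2. The reason is that stopping each $M^\mu$ at its own rejection time destroys convexity. We now study $B_k^*$, allowing requirements at many times.

A *boundary* is a lower semicontinuous function $b:[0,1]\to(0,\infty]$ that is finite at some $t>0$. A decreasing design *follows $b$ at $P$* if, for every $t>0$ with $b(t)<\infty$ and every $y>b(t)$,
$$P\{B_k^*\ge\bar T_k-y\sigma\sqrt n/k\}\to1,\qquad k=\lfloor nt\rfloor.$$
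Put
$$\gamma(b)=\mathbb P\{\exists t\le1:W_t\ge b(t)\},\qquad \underline b(t)=\min_{t\le s\le1}b(s).$$
Thus $\underline b$ is the largest nondecreasing boundary below $b$.

The *single look* at height $w$ is the boundary with $b(1)=w$ and $b=\infty$ elsewhere. It has $\gamma(b)=\bar\Phi(w)$, $\underline b\equiv w$ and $\gamma(\underline b)=2\bar\Phi(w)$.

### Crossing probabilities

For $y<b(t)$ let
$$h(t,y)=\mathbb P\{\exists s\in(t,1]:y+W_s-W_t\ge b(s)\}.$$
We recall some standard properties. By the strong Markov property, $h$ is smooth and satisfies $h_t+\frac12h_{yy}=0$ on the open set $\{0<t<1,\ y<b(t)\}$. We have $h<1$ there, because the paths that stay below $b$ form a nonempty open set.

The values of $\gamma(b)$ and $h$ do not change if crossings are required to be strict. Indeed, $\sup_{s>0}(W_s-b(s))/s$ is the sum of $W_1$ and an independent variable, so it has no atom at 0. The same argument applies from $(t,y)$.

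Let $\gamma_F$ and $h_F$ denote the probabilities of a strict crossing at a time in a finite set $F\subset\{s>0\mid b(s)<\infty\}$. Choose a countable dense subset of the graph of $b$, and let $F$ increase to its set of times. Then $\gamma_F\uparrow\gamma(b)$ and $h_F\uparrow h$.

**Lemma 6.** *(a) The functions $h(t,\cdot)$, $0<t<1$, are all convex on their domains $(-\infty,b(t))$ if and only if $b$ is nondecreasing.*

*(b) They are never all log-convex.*

**Proof.** (a) By the heat equation, convexity of all these functions is equivalent to $h_t\le0$. If $b$ is nondecreasing, a later start means a higher boundary and less time, so $h_t\le0$.

Conversely, suppose that $h_t\le0$ but that $b(t_1)<b(t_0)$ for some $t_0<t_1$. By lower semicontinuity we may take $t_0>0$. For $b(t_1)<y<b(t_0)$ put
$$s(y)=\min\{s\ge t_0\mid b(s)\le y\}\in(t_0,t_1].$$
This function is monotone, so it has a continuity point $y$. Take $y_j\uparrow y$ strictly. Then $s_j=s(y_j)$ tends to $s(y)$ from the right, and $b(s_j)<y$.

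Almost surely $W_{s_j}\ge W_{s(y)}$ for some $j$. This is trivial if some $s_j$ equals $s(y)$, and otherwise follows from Blumenthal's zero-one law. For such $j$ we have $y+W_{s_j}-W_r>b(s_j)$ for all $r$ near $s(y)$. By Fatou's lemma, $h(r,y)\to1$ as $r\uparrow s(y)$.

But the segment $[t_0,s(y))\times\{y\}$ lies below $b$. Along it $h(r,y)\le h(t_0,y)<1$, a contradiction.

(b) Choose $t>0$ such that $b$ is finite at a later time. Then $0<h(t,y)\le2\Phi(y)$ for $y<0$. A positive log-convex function cannot decay faster than exponentially. ∎

### Convex families

**Theorem 7.** *Let $b$ be a boundary.*

*(a) A decreasing design that follows $b$ at some $P$ has level $\alpha\ge\gamma(b)$.*

*(b) For every $\alpha\in(\gamma(\underline b),1)$ there is a convex decreasing design at level $\alpha$ that follows $b$ at all $P$. Moreover $\gamma(\underline b)\le2\gamma(b)$.*

*(c) If $b$ is not nondecreasing, there is $\delta(b)>0$ such that every convex decreasing design that follows $b$ at some $P$ has level $\alpha\ge\gamma(b)+\delta(b)$. For single looks one can take $\delta(b)=c_0\gamma(b)$, with an absolute constant $c_0>0$.*

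*Thus convex decreasing designs can follow $b$ at levels arbitrarily close to $\gamma(b)$ if and only if $b$ is nondecreasing.*

**Proof of (a).** Work under $Q$. Let $A_k=1$ if $\mu_U\le B_k^*$, and $A_k=\alpha M_k^{\mu_U}$ otherwise. This is $\alpha M^{\mu_U}$ stopped and truncated at 1. Given $U$, it is therefore a supermartingale starting at $\alpha$.

Let $E$ be the event that $Y_{\lfloor ns\rfloor}>b(s)$ for some $s\in F$. The inequality $Y_k\ge y$ means $\mu_U\le\bar T_k-y\sigma\sqrt n/k$. Since the design follows $b$, (Q2) and (Q3) give
$$Q(E)\to\gamma_F,\qquad Q(E\cap\{A_n<1\})\to0.\tag{11}$$
Hence $\alpha\ge\gamma_F$. Now let $F$ increase.

**Proof of (b).** The functions
$$\beta_j(t)=\min_{0\le s\le1}\{b(s)+j(t-s)^+\},\qquad t\le2,$$
are positive, nondecreasing and Lipschitz. As $j\to\infty$ they increase to $\underline b$ on $[0,1]$ and to $\infty$ on $(1,2]$. By compactness, their crossing probabilities on $[0,2]$ decrease to $\gamma(\underline b)$.

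Fix $\beta=\beta_j$ with crossing probability less than $\alpha$. Let $\tilde h$ be the function $h$ for $\beta$ and horizon 2. As in Lemma 6, $\tilde h_{yy}\ge0$ below $\beta$. Put
$$a=\beta-2\varepsilon,\qquad H(t,y)=\tilde h(t,y)+\varepsilon e^{y-t/2}.$$
The set $D$ has positive distance from the graph of $\beta$ and from the line $t=2$. Also $0\le\tilde h(t,y)\le2\Phi(y/\sqrt2)$ and $\tilde h_y\ge0$. On a cylinder, the derivatives of a solution of the heat equation are bounded by a constant times its supremum on a larger cylinder [E, Section 2.3.3]. Hence (8) holds.

For $t\le3/2$,
$$H(t,a(t))\ge\mathbb P\{\exists s\le\tfrac12:W_s\ge2\varepsilon+js\},$$
and the right side tends to 1 as $\varepsilon\downarrow0$. We can therefore fix $\varepsilon$ with $a(0)>0$ and
$$H(0,0)<\alpha\inf_{0\le t\le1+\varepsilon}H(t,a(t)).$$

Use the family (9). Whenever the knot moves at a time $i\le n$, we have $V_i(\nu_i)=a(\tau_i)$, and hence $M_i^{\nu_i}\ge1/\alpha$ for large $n$. So $B_k^*\ge\nu_k$ as soon as $\nu_k>\nu_m$.

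Let $y>b(t)$, and take $k$ and $\hat\mu$ as in Lemma 4. With probability tending to 1, we have $V_k(\hat\mu)>b(t)\ge a(\tau_k)$ and $\hat\mu>\nu_m$. Then $\nu_k>\hat\mu>\nu_m$, so $B_k^*>\hat\mu$. Thus the design follows $b$.

Finally, if $W$ first reaches $\underline b$ at time $t$, there is a first $s\ge t$ with $b(s)=\underline b(t)$. With conditional probability at least $\frac12$ we have $W_s\ge W_t\ge b(s)$. Hence $\gamma(\underline b)\le2\gamma(b)$.

**Proof of (c).** By Lemma 6 there are $0<t<1$ and $y_1<y_2<y_3<b(t)$ such that $h(t,\cdot)$ is not convex on $(y_1,y_2)$. Let $\mathcal A$ be the set of nondecreasing functions $[y_1,y_3]\to[0,1]$ that are convex on $(y_1,y_2)$ or equal to 1 on $[y_2,y_3]$. By Helly's selection theorem $\mathcal A$ is compact in $L^1$. As $h(t,\cdot)$ is continuous and less than 1, its $L^1$ distance $d_0$ to $\mathcal A$ is positive. Put
$$q=\mathbb P\{\forall s\le t:\ W_s+(s/t)(y_3-W_t)<b(s)\}.$$
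Then $q>0$, since the paths from $(0,0)$ to $(t,y_3)$ that stay below $b$ form a nonempty open set. We claim that
$$\alpha-\gamma(b)\ge q\,d_0\min_{[y_1,y_3]}\varphi_t.\tag{12}$$

Let $k=\lfloor nt\rfloor$ and $p=Q(E\mid\mathcal F_k,U)$, with $E$ as in (a). Since $A_k\ge Q(A_n=1\mid\mathcal F_k,U)$, it follows from (11) that $\mathbf E_Q(p-A_k)^+\to0$. Therefore
$$\mathbf E_Q|A_k-p|=\mathbf E_QA_k-Q(E)+2\mathbf E_Q(p-A_k)^+\le\alpha-\gamma_F+o(1).\tag{13}$$

Let $E'$ be the event that $Y_i+(i/k)(y_3-Y_k)<b(s)$ for all $s\in F$ with $s\le t$, where $i=\lfloor ns\rfloor$. The variable $U$ cancels from this expression, so $E'\in\mathcal F_k$. By (Q2), $\liminf Q(E')\ge q$. On $E'\cap\{y_1\le Y_k\le y_3\}$ there has been no crossing up to time $t$. There, again by (Q2), $p=h_F(t,Y_k)+o(1)$ uniformly.

Given $\mathcal F_k$, regard $A_k$ as a function of $Y_k\in[y_1,y_3]$. This function belongs to $\mathcal A$. Indeed, if the mean corresponding to $y_2$ has been rejected, the function equals 1 on $[y_2,y_3]$. Otherwise it equals the convex function $\alpha M_k$ on $[y_1,y_2]$.

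Apply Lemma 1 with $t_0=t/2$, $\eta<q$ and $[-L,L]\supset[y_1,y_3]$. It gives
$$\liminf\mathbf E_Q|A_k-p|\ge(q-\eta)(1-\eta)\Big(d_0-\int_{y_1}^{y_3}(h-h_F)(t,y)\,dy\Big)\min_{[y_1,y_3]}\varphi_t.$$
Combine this with (13), let $\eta\downarrow0$, and let $F$ increase. This proves (12).

For a single look take $s=1/(w+2)$, $t=1-s^2$ and $y_j=w+js$. Then $q=1$, and $h(t,y)=\Phi((y-w)/s)$ is strictly concave on $[y_1,y_3]$. By scaling, $d_0/s$ is an absolute constant. Since $y_3^2/t-w^2$ is bounded, the right side of (12) is at least a constant times $\varphi(w)/(w+2)$. This in turn is at least a constant times $\bar\Phi(w)$. ∎

### Log-convex families

**Theorem 8.** *(a) For every boundary $b$ there is $\delta'(b)>0$ such that every log-convex decreasing design that follows $b$ at some $P$ has level $\alpha\ge\gamma(b)+\delta'(b)$.*

*(b) For every $\rho<1/4$ there is $w_0$, depending only on $\rho$, such that if $b(1)=w\in[w_0,\infty)$, every such design has level $\alpha\ge\rho\,e^{-w^2/2}$.*

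**Proof.** (a) Repeat the proof of (12) with "log-convex" in place of "convex", using Lemma 6(b).

(b) Replacing $w$ by $w+w^{-2}$ changes $e^{-w^2/2}$ by a factor that tends to 1. So we may assume that $B_n^*\ge\bar T_n-w\sigma/\sqrt n$ with probability tending to 1. We may also assume $\alpha\le e^{-w^2/2}$.

Fix $0<t_0<1$ and put $z=\sqrt{w^2+2\log2}$. The event just mentioned is contained in the union of

- $E_1$: $B_k\ge\bar T_k-z\sigma/\sqrt k$ for some $k\in[t_0n,n]$;
- $E_2$: $\bar T_k-z\sigma/\sqrt k\ge\bar T_n-w\sigma/\sqrt n$ for some $k\in[t_0n,n]$;
- $E_3$: $B^*_{k_0}\ge\bar T_n-w\sigma/\sqrt n$, where $k_0=\lfloor t_0n\rfloor$.

Take $L$ with $2\Phi(L-z)-1\ge1-\eta$. If $E_1$ and the event of Lemma 1 both occur, then (7), rescaled, gives $\Psi_k\ge(1-\eta)^2e^{-z^2/2}$ for some $k$. By (Q1) and Ville's inequality,
$$Q(E_1)\le\eta+2\alpha e^{w^2/2}/(1-\eta)^2.$$

The process $W_t/t-W_1$ is a Brownian motion in the time $s=1/t-1$. In the limit, $E_2$ requires it to reach $z\sqrt{1+s}-w$ at some $s\le1/t_0-1$. On that range this curve lies above the line $z-w+zs\sqrt{t_0}/2$. Since $z(z-w)\ge\log2$, the formula for crossing a line gives
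$$\limsup Q(E_2)\le e^{-\sqrt{t_0}\,z(z-w)}\le2^{-\sqrt{t_0}}.$$

For $E_3$, condition on $U=u$ and put $r=w+\sqrt w$. On $E_3$, either $Y_n<-\sqrt w$ or $B^*_{k_0}\ge\mu_{u-r}$. The latter event has $P_{u-r}$-probability at most $\alpha$. By (2), applied on a larger range of $u$, the log likelihood ratio of $P_u$ to $P_{u-r}$ at time $k_0$ is $rY_{k_0}+t_0r^2/2+o_P(1)$. Splitting according to whether it exceeds $\ell=(1+t_0)w^2/4$, we get
$$\limsup Q(E_3)\le\bar\Phi(\sqrt w)+e^{\ell-w^2/2}+\bar\Phi\Big(\frac{\ell-t_0r^2/2}{r\sqrt{t_0}}\Big)=:\omega(w).$$
For fixed $t_0$ we have $\omega(w)\to0$ as $w\to\infty$.

By (Q3) the three bounds add up to at least 1. Letting $\eta\downarrow0$ gives
$$2\alpha e^{w^2/2}\ge1-2^{-\sqrt{t_0}}-\omega(w).$$
Choose $t_0$ close to 1 and then $w_0$ large. ∎

**Remark 2.** Consider a single look at height $w\to\infty$, and measure the loss by the infimum of $\alpha/\bar\Phi(w)$ over a class of designs.

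For convex designs that use only $B_n$, the loss tends to $e$, by Theorems 2 and 5 and $z_\alpha(e_\alpha-z_\alpha)\to1$. With $B_n^*$ it lies between $1+c_0$ and 2. For log-convex designs it is of exact order $w$, with or without the running maximum.

We have not determined the best constants for the running maximum at a single look.

## 6 Application in audit sampling

Table 1 gives the infimum of the constants $w$ for which the margin $w\sigma/\sqrt n$ is attainable at $\alpha=0.05$.

| | lower bound | interval |
|---|---|---|
| Gaussian quantile | 1.645 | 1.960 |
| convex, time $n$ only | 2.063 | 2.338 |
| log-convex, time $n$ only | 2.448 | between 2.71 and 2.72 |
| convex, running maximum | above $z_{0.05}$, at most 1.960 | not studied |

*Table 1: Best constants according to Theorems 2, 5 and 7.*

An auditor who reports the interval $R'_n$ from averages of the families (1) and their mirror images needs at least 91% more items than the Gaussian formula indicates, however the test parameters are chosen. The families (9) bring this excess down to about 42%, and no convex family does better. For lower bounds the corresponding excesses are about 121% and 57%.

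These figures concern large samples from a fixed population. They do not describe audits in which only a few misstated items are expected in the sample.
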